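\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\env}{e_\lambda f}

\begin{document}

\title[The equivalence of error bounds via Moreau envelopes]
{The equivalence of error bounds via Moreau envelopes: sharp constants and thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
We determine when the local H\"older error bound (LHEB) and the level-set subdifferential error bound (LSEB) pass between a function $f$ and its Moreau envelope $\env$, at a stationary point that need not be a minimizer. We first remove two hypotheses from the transfer results of Wang, Li, Hu, Li and Li and find the optimal constants. We then prove the converse for functions that are prox-regular with a constant $\rho$. It holds for the LHEB when $\lambda\rho\le1$ and for the LSEB when $\lambda\rho<1$, with explicit lower bounds on the constants. Without any regularity, $\env$ satisfies the LHEB with an exponent $\gamma\ge2$ if and only if the proximal hull of $f$ does. Inf-projections and Bregman envelopes are also treated. Examples show that the ranges of $\lambda$ and the factors in the lower bounds are optimal.

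\smallskip\noindent{\bf Keywords.} H\"older error bound; level-set subdifferential error bound; Kurdyka-{\L}ojasiewicz property; Moreau envelope; proximal hull.\par}

\section{Introduction}

Error bounds underlie many local convergence rates in optimization \cite{ABS,DL}. Three of them are considered here. The Kurdyka-{\L}ojasiewicz (KL) property bounds the gap in function values by the size of the subgradients. The level-set subdifferential error bound (LSEB), due to Zhu et al.\ \cite{Zhu}, bounds the distance to a level set by the size of the subgradients. The local H\"older error bound (LHEB), see \cite{Kruger}, bounds the same distance by the gap in function values. For the relations among them, see \cite{Bai,Wang,Liao}. For the transfer of related properties to an active manifold, see \cite{Wu}.

On the Moreau envelope $\env$, Li and Pong \cite{LiPong} estimated the KL exponent for convex $f$. Yu et al.\ \cite{Yu} showed that KL exponents in $[\frac12,1)$ pass to Bregman envelopes, and so to Moreau envelopes. Li et al.\ \cite{LMY} used Moreau envelopes to study the KL exponent $\frac12$ and its modulus for prox-regular, twice epi-differentiable functions. H\"older growth of $\env$ at the minimizers of a convex function was obtained in \cite{PI,Jin}.

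The closest work is that of Wang et al.\ \cite{Wang}. At a stationary point $\bar x$ of $\env$, their Theorem 4.1 transfers the LSEB from $f$ to $\env$, the exponent $\gamma$ becoming $\max\{1,\gamma\}$. Their Theorem 4.2 transfers the LHEB, with the exponent $\max\{2,\gamma\}$, under two further hypotheses: the constant is at least $2\lambda$, and
\begin{equation}\label{iii}
\text{each $x$ near $\bar x$ with $f(x)>f(\bar x)$ has a proximal point $y$ with $f(y)\ge f(\bar x)$.}
\end{equation}
They state that \eqref{iii} cannot be omitted, and they propose the study of inf-projections. Condition \eqref{iii} already fails at a quadratic saddle point (Example \ref{exL}).

Both theorems go in one direction. Two-way statements are known when the distance is measured to the set of stationary points \cite{DL}, which is the same on both sides. A level set, however, grows when $f$ is replaced by $\env$, and it may absorb the points at which an error bound for $f$ fails. We know of no earlier converse for the LSEB or the LHEB at points that are not minimizers.

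In this paper we bound the growth of the level set and obtain the following results.
\begin{enumerate}
\item[(1)] Both additional hypotheses in \cite[Theorem 4.2]{Wang} can be dropped, and the constants in both transfer theorems can be replaced by optimal ones (Theorem \ref{forward}).
\item[(2)] Let $f$ be prox-regular with a constant $\rho$, and let $\bar x$ be its own unique proximal point. Then the converse holds for the LHEB if $\lambda\rho\le1$ and for the LSEB if $\lambda\rho<1$ (Theorem \ref{converse}). The best constants $H_\gamma$ of the LHEB and $L_\gamma$ of the LSEB satisfy
\begin{align*}
\Big(\frac{1+\sqrt{1-\lambda\rho}}2\Big)^{\gamma}H_\gamma(f)&\le H_\gamma(\env)\le H_\gamma(f)\qquad(\gamma>2),\\
(1-\lambda\rho)^{\gamma/2}L_\gamma(f)&\le L_\gamma(\env)\le L_\gamma(f)\qquad(\gamma>1).
\end{align*}
The same holds at the exponents $2$ and $1$, up to additive terms of size at most $2\lambda$. Neither the factors nor the ranges of $\lambda$ can be improved.
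\item[(3)] With no regularity assumption, $\env$ satisfies the LHEB with an exponent $\gamma\ge2$ if and only if the proximal hull of $f$ does (Theorem \ref{hull}).
\item[(4)] The LSEB and the LHEB pass to inf-projections, and the equivalence extends to Bregman envelopes (Propositions \ref{infproj} and \ref{bregman}).
\end{enumerate}

Section \ref{s2} fixes the notation and the assumptions. Section \ref{s3} compares the level sets of $f$ and $\env$. Section \ref{s4} contains the theorems and the examples, and Section \ref{s5} records what is left open.

\section{Preliminaries}\label{s2}

We follow the notation of \cite{RW}. Functions take values in $(-\infty,\infty]$, closed means lower semicontinuous, and $\partial$ is the limiting subdifferential. We write $B(x,r)$ for an open ball and $d(x,A)$ for the distance to a set, with $d(x,\emptyset)=\infty$. Given a reference point $\bar x$ and a function $g$ finite at $\bar x$, put
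$$S_g:=\{x: g(x)\le g(\bar x)\}.$$

\begin{definition}
Let $g$ be closed and finite at $\bar x$, and let $\gamma\ge0$. Set
\begin{gather*}
H_\gamma(g):=\limsup\frac{d^\gamma(x,S_g)}{g(x)-g(\bar x)},\qquad
L_\gamma(g):=\limsup\frac{d^\gamma(x,S_g)}{d(0,\partial g(x))},\\
K_\gamma(g):=\limsup\frac{(g(x)-g(\bar x))^\gamma}{d(0,\partial g(x))}.
\end{gather*}
The limits are taken as $x\to\bar x$ with $g(x)>g(\bar x)$, and for $L_\gamma$ and $K_\gamma$ also $g(x)\to g(\bar x)$. Here $a/0=\infty$ and $a/\infty=0$ for $a>0$, and the limit is $0$ if there is no such sequence. We say that $g$ satisfies the LHEB, the LSEB or the KL property at $\bar x$ with the exponent $\gamma$ if the \emph{modulus} $H_\gamma(g)$, $L_\gamma(g)$ or $K_\gamma(g)$, respectively, is finite.
\end{definition}

These are the notions used in \cite{Wang}, and each modulus is the infimum of the admissible constants. We do not need the usual restriction $\gamma<1$ on KL exponents. If a modulus is finite for one exponent, then it is zero for all larger exponents.

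The Moreau envelope and the proximal mapping are
$$\env(x):=\inf_y\Big\{f(y)+\frac{\|y-x\|^2}{2\lambda}\Big\},\qquad
P_\lambda f(x):=\operatorname*{argmin}_y\Big\{f(y)+\frac{\|y-x\|^2}{2\lambda}\Big\}.$$
The threshold $\lambda_f$ is the supremum of those $\lambda>0$ for which $\env\not\equiv-\infty$. Let $f$ be proper and closed, and let $0<\lambda<\lambda_f$. By \cite[1.25, 10.2, 10.32]{RW}, $\env$ is locally Lipschitz, $P_\lambda f$ is nonempty-valued, locally bounded and outer semicontinuous, and
\begin{equation}\label{sub}
\emptyset\ne\partial\env(x)\subseteq\lambda^{-1}(x-P_\lambda f(x)),\qquad
\lambda^{-1}(x-y)\in\partial f(y)\quad\forall y\in P_\lambda f(x).
\end{equation}

A function $g$ is $\rho$-weakly convex if $g+\frac\rho2\|\cdot\|^2$ is convex. If such a $g$ is proper and closed and $\lambda\rho<1$, then the proximal subproblem is strongly convex, $e_\lambda g$ has a Lipschitz gradient, and
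\begin{equation}\label{wc}
e_\lambda g(y+\lambda v)=g(y)+\tfrac\lambda2\|v\|^2,\qquad \nabla e_\lambda g(y+\lambda v)=v\qquad\forall v\in\partial g(y).
\end{equation}

The function $f$ is prox-regular at $\bar x$ for $0$ with a constant $\rho\ge0$ if $0\in\partial f(\bar x)$ and, for some $\varepsilon>0$,
\begin{equation}\label{pr}
f(x)\ge f(y)+\langle v,x-y\rangle-\tfrac\rho2\|x-y\|^2\qquad\forall x\in B(\bar x,\varepsilon),\ \forall(y,v)\in T,
\end{equation}
where $T:=\{(y,v): v\in\partial f(y),\ \|y-\bar x\|<\varepsilon,\ \|v\|<\varepsilon,\ f(y)<f(\bar x)+\varepsilon\}$.

We use two sets of assumptions.
\begin{enumerate}
\item[(A)] $f$ is proper and closed on $\R^n$, $0<\lambda<\lambda_f$, and $\bar x\in P_\lambda f(\bar x)$.
\item[(B)] (A) holds, $P_\lambda f(\bar x)=\{\bar x\}$, and $f$ is prox-regular at $\bar x$ for $0$ with a constant $\rho$ such that $\lambda\rho\le1$.
\end{enumerate}
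By \eqref{sub}, the hypothesis $0\in\partial\env(\bar x)$ of \cite{Wang} implies $\bar x\in P_\lambda f(\bar x)$. Assumption (B) holds at every stationary point of a proper closed $\rho$-weakly convex function when $\lambda\rho<1$. It also holds for all small $\lambda$ when $f$ is proper, closed and prox-regular at $\bar x$ for $0$, with $\lambda_f>0$ \cite[13.37]{RW}. When $\lambda\rho\le1$ we put
$$\theta:=1-\lambda\rho,\qquad \kappa:=\frac{1+\sqrt\theta}{2}\in[\tfrac12,1],\qquad\text{so that}\quad\frac{1-\theta}{4\kappa}=1-\kappa .$$

In proofs under (A) we take $\bar x=0$ and $f(0)=0$, and we write $e:=\env$. Then
$$e(0)=0,\qquad e(x)\le\frac{\|x\|^2}{2\lambda},\qquad 0\in S_f\subseteq S_e .$$
In particular, the nearest points of $S_f$ and of $S_e$ to $x$ have norm at most $2\|x\|$.

\section{The level sets of a function and of its Moreau envelope}\label{s3}

The first lemma handles the points that \eqref{iii} excludes.

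\begin{lemma}\label{neg}
Assume (A). Let $\env(x)>f(\bar x)$, and let $y\in P_\lambda f(x)$ satisfy $f(y)\le f(\bar x)$. Then
$$d^2(x,S_{\env})\le2\lambda\big(\env(x)-f(\bar x)\big)\le\|x-y\|^2 .$$
\end{lemma}

\begin{proof}
Put $R:=\sqrt{-2\lambda f(y)}$. The closed ball with center $y$ and radius $R$ lies in $S_e$, and $2\lambda e(x)=\|x-y\|^2-R^2>0$. Hence $d^2(x,S_e)\le(\|x-y\|-R)^2\le\|x-y\|^2-R^2$.
\end{proof}

The next lemma is the key to the converse. It limits how far the level set of the envelope can enter a ball on which the function is positive.

\begin{lemma}\label{ball}
Let $g$ be $\rho$-weakly convex and $\lambda\rho\le1$. Suppose that $g(y)<\infty$ and that $g>0$ on $B(y,r)$, where $r>0$. If $g(w)+\frac1{2\lambda}\|w-z\|^2\le0$, then
$$\|z-y\|\ge\kappa r-\frac{\lambda g(y)}{2\kappa r}.$$
\end{lemma}

\begin{proof}
The bound is continuous in $r$, so we may assume that $g>0$ on the closed ball. Then $t:=\|w-y\|>r$, and weak convexity gives
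$$0<g\Big(y+\frac rt(w-y)\Big)\le\Big(1-\frac rt\Big)g(y)+\frac rt\,g(w)+\frac\rho2\,r(t-r).$$
Put $\tau:=t-r$ and $m:=\frac1{4\kappa}\big(\frac{2\lambda g(y)}r+(1-\theta)r\big)$. Multiplying by $2\lambda t/r$, we obtain
$$\|w-z\|^2\le-2\lambda g(w)\le\tau\big(4\kappa m+(1-\theta)\tau\big)=(\tau+m)^2-(\sqrt\theta\,\tau-m)^2 .$$
Therefore $\|z-y\|\ge t-(\tau+m)=r-m$, which is the stated bound.
\end{proof}

A prox-regular function may be infinite on the segment used above, so Lemma \ref{ball} does not apply to it directly. We pass to a weakly convex minorant, a device from the theory of prox-regularity and variational convexity \cite{PR,Rvc}. What has to be checked is that this does not shorten the relevant distances to the level set.

\begin{proposition}\label{local}
Assume (B). There is a finite $\rho$-weakly convex function $g$ on $\R^n$ with the following properties.
\begin{enumerate}
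\item[(a)] $g(y)=f(y)$ and $v\in\partial g(y)$ for all $(y,v)\in T$, and $e_\lambda g=\env$ near $\bar x$.
\item[(b)] $f(p)=g(p)$ whenever $u\in\partial g(p)$ and $(p,u)$ is close enough to $(\bar x,0)$.
\end{enumerate}
Moreover, for all $(y,v)\in T$ close enough to $(\bar x,0)$ with $f(y)>f(\bar x)$,
\begin{align}
d(y,S_{\env})&\ge\kappa r-\frac{\lambda(f(y)-f(\bar x))}{2\kappa r}\qquad\text{for }0<r\le d(y,S_f),\label{key1}\\
d(y+\lambda v,S_{\env})&\ge\sqrt\theta\,d(y,S_f)-2\lambda\|v\|.\label{key2}
\end{align}
\end{proposition}

\begin{proof}
Define
$$g(x):=\sup_{(y,v)\in T}\big\{f(y)+\langle v,x-y\rangle-\tfrac\rho2\|x-y\|^2\big\}.$$
This function is finite and $\rho$-weakly convex, and $g\le f$ on $B(0,\varepsilon)$ by \eqref{pr}. Hence $g(y)=f(y)$ and $v\in\partial g(y)$ for $(y,v)\in T$. In particular $g(0)=0$.

Let $\sigma\in\{\lambda,\lambda/2\}$. Then $P_\sigma f(0)=\{0\}$. As $x\to0$, all points $w\in P_\sigma f(x)$ tend to $0$ and satisfy $f(w)\le\|x\|^2/(2\sigma)$. For $x$ near $0$ we thus have $(w,(x-w)/\sigma)\in T$. Consequently
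\begin{equation}\label{same}
f(w)=g(w),\quad\text{and $w$ minimizes the convex function }g+\tfrac1{2\sigma}\|\cdot-x\|^2 .
\end{equation}
Taking $\sigma=\lambda$ completes (a). For (b), take $\sigma=\lambda/2$ and $x=p+\sigma u$. The function in \eqref{same} is then strongly convex and is minimized at $p$. So $w=p$ and $f(p)=g(p)$.

Now let $(y,v)\in T$ be near $(0,0)$ with $f(y)>0$, and let $p$ be a nearest point of $S_g$ to $y$. Then $g(p)=0$ and $0<\|y-p\|\le\|y\|$. Either $0\in\partial g(p)$, or the normal vector $y-p$ is a positive multiple of an element of $\partial g(p)$ \cite[10.3]{RW}. In both cases some $u\in\partial g(p)$ is a nonnegative multiple of $y-p$. Weak convexity gives $\langle v-u,y-p\rangle\ge-\rho\|y-p\|^2$, so
$$\|u\|\le\|v\|+\rho\|y\| .$$
By (b), $f(p)=0$. This shows that $d(y,S_f)\le d(y,S_g)$, so $g>0$ on $B(y,r)$ for $r\le d(y,S_f)$.

Let $z$ be a nearest point of $S_e$ to $y$, and let $w\in P_\lambda f(z)$. By \eqref{same}, $g(w)+\frac1{2\lambda}\|w-z\|^2=e(z)\le0$. Lemma \ref{ball} now gives \eqref{key1}.

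Finally, take $r=d(y,S_f)$. Applying \eqref{pr} at a nearest point of $S_f$ to $y$ gives $f(y)\le\|v\|r+\frac\rho2r^2$. By \eqref{key1},
$$d(y,S_e)\ge\Big(\kappa-\frac{1-\theta}{4\kappa}\Big)r-\frac{\lambda\|v\|}{2\kappa}\ge\sqrt\theta\,r-\lambda\|v\|,$$
and \eqref{key2} follows from the triangle inequality.
\end{proof}

To use \eqref{key1}, we need to test the LHEB at points that have a small subgradient. Such points come from the usual Ekeland-type argument for error bounds, cf.\ \cite{AC,Kruger}.

\begin{lemma}\label{test}
Let $f$ be closed and finite at $\bar x$, let $\gamma\ge2$, and let $0<\mu<H_\gamma(f)$. Then there are $y_k\to\bar x$, $v_k\in\partial f(y_k)$ and $0<r_k\le d(y_k,S_f)$ such that
$$f(y_k)-f(\bar x)=r_k^\gamma/\mu,\qquad\|v_k\|\le\gamma r_k^{\gamma-1}/\mu .$$
\end{lemma}

\begin{proof}
Take $\bar x=0$ and $f(0)=0$, and put $\psi:=(\mu\max\{f,0\})^{1/\gamma}$. There are $x_k\to0$ with $\psi(x_k)<d(x_k,S_f)$. Let $y_k$ minimize the closed coercive function $\psi+\|\cdot-x_k\|$, and put $r_k:=\psi(y_k)$. Then
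$$0\le r_k\le\psi(x_k)-\|y_k-x_k\|<d(x_k,S_f)-\|y_k-x_k\|\le d(y_k,S_f).$$
Hence $y_k\to0$, $y_k\notin S_f$ and $r_k>0$. By minimality, $\psi(y)\ge r_k-\|y-y_k\|$ for all $y$. For $y\in B(y_k,r_k)$ this gives
$$f(y)\ge\frac{(r_k-\|y-y_k\|)^\gamma}\mu\ge f(y_k)-\frac{\gamma r_k^{\gamma-1}}\mu\|y-y_k\| .$$
Fermat's rule and the sum rule \cite[10.1, 10.10]{RW} provide $v_k$.
\end{proof}

\section{Equivalence of error bounds via Moreau envelopes}\label{s4}

We begin with the passage from $f$ to $\env$. For proximal points above the level $f(\bar x)$, the proof uses the same triangle inequality as \cite{Wang}. The remaining points are covered by Lemma \ref{neg}.

\begin{theorem}\label{forward}
Assume (A). Then:
\begin{enumerate}
\item[(a)] $H_2(\env)\le H_2(f)+2\lambda$, and $H_\gamma(\env)\le H_\gamma(f)$ for $\gamma>2$;
\item[(b)] $L_1(\env)\le L_1(f)+\lambda$, and $L_\gamma(\env)\le L_\gamma(f)$ for $\gamma>1$;
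\item[(c)] $K_{1/2}(\env)^2\le K_{1/2}(f)^2+\frac\lambda2$, and $K_\gamma(\env)\le K_\gamma(f)$ for $\gamma>\frac12$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $x\to0$ with $e(x)>0$, and put $D:=d(x,S_e)$. Then $D\to0$ and $e(x)\to0$. By \eqref{sub}, we can choose $y\in P_\lambda f(x)$ such that $v:=(x-y)/\lambda\in\partial f(y)$ has norm $d(0,\partial e(x))$.

If $f(y)\le0$, Lemma \ref{neg} gives
$$D^2\le2\lambda e(x),\qquad D\le\lambda\|v\|,\qquad e(x)\le\tfrac\lambda2\|v\|^2 .$$
Such points contribute at most $2\lambda$, $\lambda$ and $\sqrt{\lambda/2}$ to $H_2(e)$, $L_1(e)$ and $K_{1/2}(e)$, respectively. They contribute $0$ at larger exponents.

If $f(y)>0$, then $f(y)+\frac\lambda2\|v\|^2=e(x)\to0$ shows that $v\to0$, $y\to0$ and $f(y)\to0$. Also $D\le d(y,S_f)+\lambda\|v\|$. In each part, we may assume that the modulus of $f$ is finite, and we let $\mu$ be an admissible constant for $f$.

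(a) We have $D\le(\mu f(y))^{1/\gamma}+\lambda\|v\|$. For $\gamma=2$, the Cauchy-Schwarz inequality gives $D^2\le(\mu+2\lambda)e(x)$. For $\gamma>2$,
$$D\le(\mu e(x))^{1/\gamma}+\sqrt{2\lambda e(x)}=(\mu^{1/\gamma}+o(1))\,e(x)^{1/\gamma}.$$

(b) We have $D\le(\mu\|v\|)^{1/\gamma}+\lambda\|v\|$. The right side is $(\mu+\lambda)\|v\|$ for $\gamma=1$, and $(\mu^{1/\gamma}+o(1))\|v\|^{1/\gamma}$ for $\gamma>1$.

(c) We have $e(x)\le(\mu\|v\|)^{1/\gamma}+\frac\lambda2\|v\|^2$, and we conclude in the same way.
\end{proof}

\begin{remark}
Smaller exponents are included, since $H_\gamma(f)<\infty$ with $\gamma<2$ implies $H_2(f)=0$, and similarly for $L_\gamma$ and $K_\gamma$. Thus \cite[Theorem 4.2]{Wang} needs neither \eqref{iii} nor $\mu\ge2\lambda$. For $\gamma>2$, its constant $2^{\gamma-1}\mu$ can be replaced by any number above $\mu$. For $\gamma>1$, the same is true of the constant $(\lambda^{1/\gamma}+\mu^{1/\gamma})^\gamma$ in \cite[Theorem 4.1]{Wang}. The bound on $L_1$ is already in that theorem, and the exponents in (c) are those of \cite{Yu}.
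\end{remark}

Our main result reverses these implications.

\begin{theorem}\label{converse}
Assume (B). Then:
\begin{enumerate}
\item[(a)] $H_2(\env)\ge\kappa^2H_2(f)-\lambda$, and $H_\gamma(\env)\ge\kappa^\gamma H_\gamma(f)$ for $\gamma>2$.
\end{enumerate}
If moreover $\lambda\rho<1$, then:
\begin{enumerate}
\item[(b)] $L_1(\env)\ge\sqrt\theta\,L_1(f)-2\lambda$, and $L_\gamma(\env)\ge\theta^{\gamma/2}L_\gamma(f)$ for $\gamma>1$;
\item[(c)] $K_\gamma(\env)=K_\gamma(f)$ for $\gamma>\frac12$;
\item[(d)] if $\bar x$ is not a local maximizer of $f$, then $H_2(\env)>0$, $L_1(\env)>0$ and
$K_{1/2}(\env)^2=K_{1/2}(f)^2+\frac\lambda2$.
\end{enumerate}
In the situation of (d), $\env$ satisfies the LHEB (resp.\ the LSEB, the KL property) at $\bar x$ with an exponent $\gamma$ if and only if $f$ does and $\gamma\ge2$ (resp.\ $\gamma\ge1$, $\gamma\ge\frac12$).
\end{theorem}

\begin{proof}
Let $g$ be as in Proposition \ref{local}.

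(a) Let $0<\mu<H_\gamma(f)$, and take $y_k,v_k,r_k$ from Lemma \ref{test}. Since $r_k\to0$, the pairs $(y_k,v_k)$ tend to $(0,0)$ and eventually lie in $T$. By \eqref{key1},
\begin{equation}\label{lowH}
d(y_k,S_e)\ge r_k\Big(\kappa-\frac{\lambda r_k^{\gamma-2}}{2\kappa\mu}\Big).
\end{equation}
When the right side is positive, $0<e(y_k)\le f(y_k)=r_k^\gamma/\mu$. For $\gamma>2$ this gives $H_\gamma(e)\ge\kappa^\gamma\mu$. For $\gamma=2$ and $\kappa^2\mu>\lambda$ it gives
$$H_2(e)\ge\mu\Big(\kappa-\frac\lambda{2\kappa\mu}\Big)^2\ge\kappa^2\mu-\lambda .$$
For $\kappa^2\mu\le\lambda$, the inequality $H_2(e)\ge\kappa^2\mu-\lambda$ is trivial. Now let $\mu\uparrow H_\gamma(f)$.

(b) We may assume that $L_\gamma(f)>0$. Take a sequence $y_k$ realizing this upper limit, and let $v_k\in\partial f(y_k)$ have minimal norm. With $d_k:=d(y_k,S_f)\to0$ we have $\|v_k\|=O(d_k^\gamma)$, so $(y_k,v_k)\in T$ eventually. Put $x_k:=y_k+\lambda v_k\to0$. By Proposition \ref{local}(a) and \eqref{wc},
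\begin{equation}\label{lift}
e(x_k)=f(y_k)+\tfrac\lambda2\|v_k\|^2>0,\qquad\nabla e(x_k)=v_k .
\end{equation}
If $v_k=0$ infinitely often, then $L_\gamma(e)=\infty$. Otherwise we use \eqref{key2}, which gives $d(x_k,S_e)\ge\sqrt\theta\,d_k-2\lambda\|v_k\|$. For $\gamma=1$, divide by $\|v_k\|$. For $\gamma>1$ we have $\|v_k\|=o(d_k)$, so $d^\gamma(x_k,S_e)\ge(\theta^{\gamma/2}-o(1))d_k^\gamma$, and we again divide by $\|v_k\|$.

(c) Let $\gamma\ge\frac12$ and $K_\gamma(f)>0$. Along a sequence realizing $K_\gamma(f)$, the minimal subgradients tend to $0$, so \eqref{lift} applies. It gives $K_\gamma(e)\ge K_\gamma(f)$ and, for $\gamma=\frac12$, also $K_{1/2}(e)^2\ge K_{1/2}(f)^2+\frac\lambda2$. With Theorem \ref{forward}(c), this proves (c). It also proves the identity in (d) when $K_{1/2}(f)>0$.

(d) We first show that $e$ takes positive values arbitrarily near $0$. Suppose instead that $e\le0$ near $0$. The convex set $\partial g(0)$ contains $0$. For $v\in\partial g(0)$ and small $t>0$, \eqref{wc} gives $e(\lambda tv)=\frac\lambda2t^2\|v\|^2$, so $\partial g(0)=\{0\}$. Hence all subgradients $v\in\partial g(y)$ tend to $0$ as $y\to0$. Proposition \ref{local}(b) and \eqref{wc} now give $f(y)=g(y)\le e(y+\lambda v)\le0$ for all $y$ near $0$. This contradicts the hypothesis.

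So there are $z_k\to0$ with $e(z_k)>0$. Fix $A>1/\sqrt{2\lambda}$. Since $e(x)\le\|x\|^2/(2\lambda)$, the function $\sqrt{\max\{e,0\}}-A\|\cdot-z_k\|$ attains its maximum at some $x_k$. Comparison with $z_k$ gives $e(x_k)>0$ and $A\|x_k-z_k\|\le\|x_k\|/\sqrt{2\lambda}$, so $x_k\to0$. For large $k$, maximality gives
$$\|\nabla e(x_k)\|\le2A\sqrt{e(x_k)} .$$
Thus $K_{1/2}(e)\ge1/(2A)$. Since $A$ was arbitrary, $K_{1/2}(e)^2\ge\lambda/2$, which completes the identity.

Let $M$ be a Lipschitz constant of $\nabla e$ near $0$, and put $D_k:=d(x_k,S_e)$. Expanding $e$ from $x_k$ to a nearest point of $S_e$ gives
$$e(x_k)\le2A\sqrt{e(x_k)}\,D_k+\tfrac M2D_k^2 .$$
Hence $D_k\ge c\sqrt{e(x_k)}$ for some $c>0$ independent of $k$. It follows that $H_2(e)\ge c^2$ and $L_1(e)\ge c/(2A)$.

Finally, (d) rules out exponents below $2$, $1$ and $\frac12$, respectively. For the other exponents, the equivalence follows from (a)--(d) and Theorem \ref{forward}.
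\end{proof}

Part (a) includes the endpoint $\lambda\rho=1$, and this has a consequence for arbitrary functions. The proximal hull of $f$ is
$$h_\lambda f(x):=\sup_z\Big\{\env(z)-\frac{\|x-z\|^2}{2\lambda}\Big\}.$$
It is the largest closed $\lambda^{-1}$-weakly convex minorant of $f$. It satisfies $\env\le h_\lambda f\le f$ and $e_\lambda(h_\lambda f)=\env$ \cite[1.44, 11.26]{RW}.

\begin{theorem}\label{hull}
Assume (A), and let $\gamma\ge2$. Then $\env$ satisfies the LHEB at $\bar x$ with the exponent $\gamma$ if and only if $h_\lambda f$ does. More precisely,
\begin{align*}
2^{-\gamma}H_\gamma(h_\lambda f)&\le H_\gamma(\env)\le H_\gamma(h_\lambda f)\qquad(\gamma>2),\\
\tfrac14H_2(h_\lambda f)-\lambda&\le H_2(\env)\le H_2(h_\lambda f)+2\lambda .
\end{align*}
\end{theorem}

\begin{proof}
Put $h:=h_\lambda f$. For $\lambda<\lambda'<\lambda_f$, the function $f$ has a minorant $c-\|\cdot\|^2/(2\lambda')$. It is $\lambda^{-1}$-weakly convex, so it also minorizes $h$, and $\lambda<\lambda_h$. Moreover $h(0)=0=e_\lambda h(0)$. Thus $h$ satisfies (A), and Theorem \ref{forward}(a) gives the upper bounds.

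For the lower bounds, apply Lemma \ref{test} to $h$. For each $z\in S_e$, any $w\in P_\lambda h(z)$ satisfies $h(w)+\frac1{2\lambda}\|w-z\|^2\le0$. Lemma \ref{ball}, with $g=h$ and $\rho=1/\lambda$, therefore gives \eqref{lowH} with $\kappa=\frac12$. The rest of the proof of Theorem \ref{converse}(a) applies without change.
\end{proof}

It follows that the LHEB survives the smoothing of Lasry and Lions \cite{LL}.

\begin{corollary}
Assume (A), and let $0<\sigma<\lambda$. If $f$ satisfies the LHEB at $\bar x$ with an exponent $\gamma\ge2$, then so does the $C^{1,1}$ function $-e_\sigma(-\env)$.
\end{corollary}

\begin{proof}
By Theorems \ref{forward} and \ref{hull}, $h_\lambda f$ satisfies this LHEB. We have $-e_\sigma(-\env)=e_{\lambda-\sigma}(h_\lambda f)$ \cite[1.46]{RW}. Apply Theorem \ref{forward} to $h_\lambda f$ with the parameter $\lambda-\sigma$.
\end{proof}

The uniformized bounds u-HEB and u-LSEB of \cite{Wang} require the defining inequality to hold, with a single constant, near a compact set on which $f$ is constant.

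\begin{corollary}
Let $f$ be constant on a nonempty compact set $\Omega$, and let (A) hold at each of its points. Then the u-HEB on $\Omega$ with an exponent $\gamma\ge2$, and the u-LSEB on $\Omega$ with an exponent $\gamma\ge1$, pass from $f$ to $\env$. If (B) holds with $\lambda\rho<1$ at each point of $\Omega$, they also pass from $\env$ to $f$.
\end{corollary}

\begin{proof}
By a finite covering, as in \cite[Lemmas 3.1 and 3.2]{Wang}, a uniformized bound is equivalent to the local bound with the same exponent at every point of $\Omega$. Apply Theorems \ref{forward} and \ref{converse}.
\end{proof}

We next answer the question on inf-projections raised in \cite{Wang}. The compactness argument is the one used for the KL property in \cite{Yu}.

\begin{proposition}\label{infproj}
Let $F(x,y)$ be proper and closed on $\R^n\times\R^m$, and level-bounded in $y$ locally uniformly in $x$. Let $p(x):=\inf_yF(x,y)$ be finite at $\bar x$, put $Y(x):=\operatorname{argmin}_yF(x,y)$, and let $\gamma>0$. Then there is $\bar y\in Y(\bar x)$ such that $H_\gamma(p)$ at $\bar x$ is at most $H_\gamma(F)$ at $(\bar x,\bar y)$. The same holds for $L_\gamma$. In particular, $p$ satisfies the LHEB (resp.\ LSEB) at $\bar x$ with the exponent $\gamma$ if $F$ does at every point of $\{\bar x\}\times Y(\bar x)$.
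\end{proposition}

\begin{proof}
Assume that the modulus of $p$ is positive, and let $x_k\to\bar x$ realize it. Then $p(x_k)\to p(\bar x)$; for $H_\gamma$ this holds because the numerators tend to $0$. Choose $y_k\in Y(x_k)$. For $L_\gamma$, use \cite[10.13]{RW} to choose it with $(v_k,0)\in\partial F(x_k,y_k)$, where $v_k\in\partial p(x_k)$ has minimal norm. A subsequence of $y_k$ converges to some $\bar y$, and $\bar y\in Y(\bar x)$ because $F$ is closed. The projection of $S_F$ onto $\R^n$ lies in $S_p$, so $d(x_k,S_p)\le d((x_k,y_k),S_F)$. Since $F(x_k,y_k)=p(x_k)$, the claims follow.
\end{proof}

Let $\phi\in C^2(\R^n)$ satisfy $\nabla^2\phi\succeq\lambda^{-1}I$. The Bregman envelope of $f$ is
$$b(x):=\inf_y\{f(y)+D_\phi(y,x)\},\qquad D_\phi(y,x):=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle,$$
and we denote the set of minimizers by $Q(x)$. The Lipschitz estimate \eqref{lip} below is of a known type, cf.\ \cite{PR,LOC}.

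\begin{proposition}\label{bregman}
Let $f$ be proper and closed, $0<\lambda<\lambda_f$ and $\bar x\in Q(\bar x)$. The LHEB at $\bar x$ with an exponent $\gamma\ge2$, and the LSEB at $\bar x$ with an exponent $\gamma\ge1$, pass from $f$ to $b$. If $Q(\bar x)=\{\bar x\}$ and $f$ is prox-regular at $\bar x$ for $0$ with a constant $\rho<1/\lambda$, they also pass from $b$ to $f$.
\end{proposition}

\begin{proof}
Take $\bar x=0$ and $f(0)=b(0)=0$, and let $M$ bound $\|\nabla^2\phi\|$ near $0$. We have $D_\phi(y,x)\ge\|x-y\|^2/(2\lambda)$. Hence $Q$ is nonempty-valued and locally bounded, $b$ is locally Lipschitz, and $Q$ is outer semicontinuous. By \cite[10.13]{RW} and Fermat's rule,
$$\emptyset\ne\partial b(x)\subseteq\nabla^2\phi(x)(x-Q(x)),\qquad\nabla\phi(x)-\nabla\phi(y)\in\partial f(y)\quad\forall y\in Q(x).$$

Let $x\to0$ with $b(x)>0$, and choose $y\in Q(x)$ with $\|x-y\|\le\lambda d(0,\partial b(x))$. Put $z_s:=y+s(x-y)$. If $f(y)\le0$, there is $t\in[0,1)$ with $f(y)+D_\phi(y,z_t)=0$. Then $z_t\in S_b$ and
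$$b(x)=\int_t^1s\,\langle\nabla^2\phi(z_s)(x-y),x-y\rangle\,ds\ge\frac{1-t^2}{2\lambda}\|x-y\|^2\ge\frac{\|x-z_t\|^2}{2\lambda}.$$
So $d(x,S_b)\le\min\{\sqrt{2\lambda b(x)},\ \lambda d(0,\partial b(x))\}$. If $f(y)>0$, then
\begin{gather*}
f(y)+\frac{\|x-y\|^2}{2\lambda}\le b(x),\qquad d(0,\partial f(y))\le M\|x-y\|,\\
d(x,S_b)\le d(y,S_f)+\|x-y\| .
\end{gather*}
The first assertion now follows as in Theorem \ref{forward}.

For the converse, let $(y,v)\in T$ be near $(0,0)$ with $f(y)>0$. Define $x$ by $\nabla\phi(x)=\nabla\phi(y)+v$, so that $\|x-y\|\le\lambda\|v\|$. For $z$ near $0$ and $w\in Q(z)$, the pair $(w,\nabla\phi(z)-\nabla\phi(w))$ lies in $T$. Adding the inequalities \eqref{pr} for the two pairs gives $\langle\nabla\phi(z)-\nabla\phi(x),w-y\rangle\ge(\lambda^{-1}-\rho)\|w-y\|^2$. Therefore
\begin{equation}\label{lip}
\|w-y\|\le\frac{\lambda M}\theta\|z-x\| .
\end{equation}
Taking $z=x$ shows that $Q(x)=\{y\}$. If $z$ is a nearest point of $S_b$ to $x$, then $w\in S_f$. Hence
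\begin{gather*}
0<b(x)\le f(y)+\tfrac12M\lambda^2\|v\|^2,\qquad d(0,\partial b(x))\le M\lambda\|v\|,\\
d(y,S_f)\le\frac{\lambda M}\theta\,d(x,S_b).
\end{gather*}
It follows that $L_\gamma(f)=\infty$ implies $L_\gamma(b)=\infty$. If $H_\gamma(f)=\infty$, apply these estimates to the points of Lemma \ref{test} with any $\mu\ge1$. For $r_k\le1$ we have $\|v_k\|^2\le\gamma^2r_k^\gamma/\mu$. Thus $H_\gamma(b)\ge c\mu$ with $c>0$ independent of $\mu$, and $H_\gamma(b)=\infty$.
\end{proof}

We now turn to sharpness. In all the examples $\bar x=0$ and $e=\env$. The first one shows that the upper bounds are attained, and that the condition $P_\lambda f(\bar x)=\{\bar x\}$ is needed in (B).

\begin{example}
For $f(x)=\frac a2x^2$ with $a>0$, we have $e(x)=\frac{a}{2(1+\lambda a)}x^2$. So the bounds on $H_2$, $L_1$ and $K_{1/2}$ in Theorem \ref{forward} are equalities. For $f(x)=|x|^q$ with $q>2$, the moduli $H_q(f)$, $L_{q-1}(f)$ and $K_{1-1/q}(f)$ are finite and positive. By Theorems \ref{forward} and \ref{converse} with $\rho=0$, they equal those of $e$.

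Next, let $f(x)=x^2$ for $x\le0$, $f(x)=\exp(-1/x)$ for $0<x<1$, $f(1)=-\frac1{2\lambda}$, and $f(x)=\infty$ for $x>1$. Then $f$ is convex near $0$ and $P_\lambda f(0)=\{0,1\}$. We have $e(x)=x^2/(1+2\lambda)$ for $x\le0$, and $e<0$ on $(0,2)$. Thus $H_2(e)$ and $L_1(e)$ are finite, whereas $f$ satisfies no LHEB and no LSEB.
\end{example}

The following example shows that the factor $\theta^{\gamma/2}$ is optimal for every $\gamma\ge1$.

\begin{example}\label{exL}
Let $0<\lambda\rho<1$, and consider functions on $\R^2$ of the form
$$f(x)=\varphi(x_1)-\tfrac\rho2x_2^2,\qquad\text{so that}\quad e(x)=e_\lambda\varphi(x_1)-\tfrac\rho{2\theta}x_2^2 .$$
For both choices of $\varphi$ below, $f$ is $\rho$-weakly convex and $\nabla f(0)=0$, so (B) holds.

First take $\varphi(t)=\frac a2t^2$ with $a>0$. Where $f>0$, we have $d(x,S_f)=(\sqrt a|x_1|-\sqrt\rho|x_2|)/\sqrt{a+\rho}$. The same formula applies to $e$, with $a/(1+\lambda a)$ and $\rho/\theta$ in place of $a$ and $\rho$. Hence
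$$L_1(f)=\frac1{\sqrt{a(a+\rho)}},\qquad L_1(e)=\sqrt\theta\,(1+\lambda a)L_1(f).$$
Letting $a\downarrow0$ shows that the factor $\sqrt\theta$ cannot be increased, whatever the additive term. Also $P_\lambda f(x)=(x_1/(1+\lambda a),\,x_2/\theta)$, so \eqref{iii} fails along rays close to the cone $\{f=0\}$.

Now let $\gamma>1$, and take
$$\varphi(t):=\int_0^{|t|}\omega(s)\,ds,\qquad\omega(s):=\inf_{k\ge1}\big\{2^{-k\gamma}+\rho|s-2^{-k}|\big\}.$$
The function $\omega$ is $\rho$-Lipschitz and $\omega(0)=0$, so $\varphi(t)\le\frac\rho2t^2$. Separating the cases $2^{-k}\ge s/2$ and $2^{-k}<s/2$ gives $\omega(s)\ge\min\{(s/2)^\gamma,\rho s/2\}$. Moreover $\omega(2^{-k})\le2^{-k\gamma}$, and integration over $[2^{-k-1},2^{-k}]$ gives $\varphi(2^{-k})\ge\rho4^{-k}/16$. Hence $K:=K_{\gamma/2}(\varphi)$ is finite and positive.

Let $t_j$ realize $K$. Then $\varphi'(t_j)=o(\sqrt{\varphi(t_j)})$. For $d_j:=d((t_j,0),S_f)$, weak convexity gives $\varphi(t_j)\le|\varphi'(t_j)|d_j+\frac\rho2d_j^2$. So $d_j\ge(1-o(1))\sqrt{2\varphi(t_j)/\rho}$, and $L_\gamma(f)\ge(2/\rho)^{\gamma/2}K$.

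On the other hand, moving only $x_2$ shows that $d(x,S_e)\le\sqrt{2\theta e_\lambda\varphi(x_1)/\rho}$. Also $\|\nabla e(x)\|\ge|(e_\lambda\varphi)'(x_1)|$. Theorem \ref{forward}(c) for $\varphi$ and Theorem \ref{converse}(b) for $f$ now give
$$L_\gamma(e)\le(2\theta/\rho)^{\gamma/2}K\le\theta^{\gamma/2}L_\gamma(f)\le L_\gamma(e).$$
Thus $L_\gamma(e)=\theta^{\gamma/2}L_\gamma(f)\in(0,\infty)$.
\end{example}

The following example shows that the factor $\kappa^\gamma$ is optimal for every $\gamma\ge2$.

\begin{example}\label{exH}
Let $\lambda,\rho>0$ and $\beta:=\min\{\rho,\frac1{2\lambda}\}$. For $k\ge2$, put $c_k:=4^{-k}$, $r_k:=c_k^2$ and $\tau_k:=c_k^{3/2}$. Choose $0<a_k\le\frac\rho2r_k^2$, and put $p_k:=\frac\rho2r_k-a_k/r_k\ge0$. With $t:=|x-c_k|$, define
\begin{gather*}
q_k(x):=(r_k-t)\Big(\frac{a_k}{r_k}+\frac\rho2t\Big)=a_k+p_kt-\frac\rho2t^2,\\
f(x):=\max\Big\{-\frac\beta2x^2,\ \sup_kq_k(x)\Big\}.
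\end{gather*}
Then $f$ is finite and $\rho$-weakly convex, $f(0)=0$, $\lambda<\lambda_f$ and $P_\lambda f(0)=\{0\}$. The set $\{f>0\}$ is the union of the disjoint intervals $I_k:=(c_k-r_k,c_k+r_k)$.

For large $k$, we have $f=q_k$ on $J_k:=[c_k-\tau_k,c_k+\tau_k]$. Indeed, on $J_k$ we have $q_k\ge-\frac\rho2c_k^3$ and $-\frac\beta2x^2\le-\frac\beta8c_k^2$. For $j\ne k$ we have $|x-c_j|\ge\frac12\max\{c_j,c_k\}\ge2r_j$, so $q_j\le-\frac\rho{16}c_k^2$ on $J_k$. On $I_k$, the ratio $(r_k-t)^\gamma/q_k$ is largest at $t=0$. Therefore
$$H_\gamma(f)=\limsup_k\,r_k^\gamma/a_k\qquad(\gamma\ge2).$$

Assume now that $\lambda\rho<1$. For $x\in I_k$, the function $q_k+\frac1{2\lambda}(\cdot-x)^2$ is minimized at distance $(t-\lambda p_k)_+/\theta$ from $c_k$. For large $k$ this minimizer lies in $J_k$. Since $f\ge q_k$ everywhere,
$$e(x)=E_k(t):=a_k+\frac{t^2}{2\lambda}-\frac{(t-\lambda p_k)_+^2}{2\lambda\theta}\qquad(x\in I_k).$$
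Put $D_k:=\kappa r_k-\frac{\lambda a_k}{2\kappa r_k}<r_k$. Then $D_k-\lambda p_k=\sqrt\theta\,\big(\kappa r_k+\frac{\lambda a_k}{2\kappa r_k}\big)>0$, and so $E_k(D_k)=0$. Further, $E_k\ge a_k$ on $[0,\lambda p_k]$, and $E_k$ is concave on $[\lambda p_k,\infty)$. Hence $E_k(t)\ge a_k(1-t/D_k)$ on $[0,D_k]$, and $E_k\le0$ beyond $D_k$. Outside the intervals $I_k$ we have $e\le f\le0$. It follows that
$$H_\gamma(e)=\limsup_k\,D_k^\gamma/a_k .$$

For $\gamma>2$ and $a_k=\min\{r_k^\gamma,\frac\rho2r_k^2\}$, we get $H_\gamma(f)=1$ and $H_\gamma(e)=\kappa^\gamma$. For $a_k=r_k^2/\mu$ with $\mu\ge2/\rho$, we get
$$H_2(f)=\mu,\qquad H_2(e)=\kappa^2\mu-\lambda+\frac{\lambda^2}{4\kappa^2\mu}.$$
So the gap in the bound $H_2(e)\ge\kappa^2H_2(f)-\lambda$ tends to $0$ as $\mu\to\infty$. Since $h_\lambda f=f$ here, letting $\lambda\rho\uparrow1$ shows that the factors $2^{-\gamma}$ in Theorem \ref{hull} are optimal too.
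\end{example}

The last example shows that the ranges of $\lambda$ in Theorem \ref{converse} cannot be enlarged.

\begin{example}\label{exT}
Take $f$ from Example \ref{exH} and redefine it as $\infty$ on $(-\infty,0)$. It remains closed and $\rho$-weakly convex with $P_\lambda f(0)=\{0\}$, and $e(x)=x^2/(2\lambda)$ for $x\le0$. For large $k$ we have $0\in\partial f(c_k)$ and $f(c_k)=a_k>0$. So $f$ satisfies neither the LSEB nor the KL property, with any exponent.

Let $\lambda\rho=1$ and $a_k=\frac\rho2r_k^2$. For large $k$, $x\in I_k$ and $y\in J_k$,
$$f(y)+\frac{(y-x)^2}{2\lambda}=a_k+\frac{t^2}{2\lambda}-\frac{(y-c_k)(x-c_k)}\lambda .$$
If $x\ne c_k$, this is a nonconstant affine function of $y$. So no proximal point of $x$ lies in the interior of $J_k$, and \eqref{sub} gives
$$d(0,\partial e(x))\ge(\tau_k-r_k)/\lambda\ge r_k/\lambda .$$
There is no regular subgradient of $e$ at $c_k$, because $e(c_k)=a_k$ and $e(x)\le a_k+\frac{t^2}{2\lambda}-\frac{\tau_kt}\lambda$. Hence the same bound holds at $c_k$ by passing to limits. On $I_k$ we also have $d(x,S_e)\le r_k$ and $e(x)\le r_k^2/(2\lambda)$. Therefore $L_1(e)=\lambda$ and $K_{1/2}(e)=\sqrt{\lambda/2}$. The converse thus fails at $\lambda\rho=1$ for the LSEB and the KL property.

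Let $\lambda\rho>1$ and $a_k=\frac\rho2r_k^2\exp(-1/r_k)$. Then $H_\gamma(f)=\infty$ for every $\gamma$. For large $k$ and $x\in I_k$, the choice $y=c_k+\tau_k$ gives
$$e(x)\le a_k+p_k\tau_k-\frac\rho2\tau_k^2+\frac{(\tau_k+r_k)^2}{2\lambda}=\Big(\frac1\lambda-\rho+o(1)\Big)\frac{\tau_k^2}2<0 .$$
So $e\le0$ on a right neighborhood of $0$. Hence $e$ satisfies the three error bounds with the exponents $2$, $1$ and $\frac12$, while $f$ satisfies none of them.
\end{example}

\section{Concluding remarks}\label{s5}

The LHEB and the LSEB pass from a function to its Moreau envelope at every fixed point of the proximal mapping. Under (B) they also pass back, the LHEB for $\lambda\rho\le1$ and the LSEB for $\lambda\rho<1$. These ranges and the factors $\kappa^\gamma$ and $\theta^{\gamma/2}$ are optimal. For a general function, the LHEB of the envelope is decided by the proximal hull.

Two questions are left open. We have not determined the best additive term in the bound $L_1(\env)\ge\sqrt\theta\,L_1(f)-2\lambda$. Also, Example \ref{exT} shows that Theorem \ref{hull} has no direct analogue for the LSEB, so a criterion for the LSEB of $\env$ that needs no regularity must take a different form.

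\end{document}
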